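# Lexicographic Multiarmed Bandit with Partial Prior Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the lexicographic multiarmed bandit of Hüyük and Tekin when the learner knows only a set $\mathcal P$ that contains the expected reward vector of the optimal arm. For every $\mathcal P$, we determine the minimax regret over $T$ rounds, with $A$ arms and $D$ objectives, up to a factor polynomial in $A$, $D$ and $\log T$. The answer is given by an explicit function of cycles of at most $A$ points of $\mathcal P$. In particular, it gives the minimax rates for the open case in which the optimal rewards are known in only some objectives.

The characterization shows that the number of arms can change the exponent of $T$. We construct a prior with four objectives whose priority-based regret is $\tilde\Theta(T^{5/8})$ for two arms and $\tilde\Theta(T^{2/3})$ for three. Moreover, for every nondecreasing sequence $\beta_1,\beta_2,\ldots$ in $(1/2,2/3]$, a single prior has regret $\tilde\Theta(T^{\beta_m})$ with $2m$ arms, for all $m$. The only other possible sequence is the constant $1/2$. The exponent cannot depend on the number of arms when there are at most three objectives, or when the regret is priority-free.

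## 1 Introduction

A decision maker with ranked objectives often knows something, but not everything, about the best attainable outcome. A clinician may know the best cure rate without knowing its side effects. A network operator may know the trade-off curve between throughput and delay without knowing which point of it the best route attains.

Hüyük and Tekin [1] introduced the lexicographic multiarmed bandit (Lex-MAB) to model learning with ranked objectives. When the optimal expected reward vector $\mu_*$ is known, they obtain a gap-dependent regret bound that does not grow with time. When nothing is known, they obtain $\tilde O(T^{2/3})$ gap-free regret, which they later proved optimal in $T$ [2]. The conclusion of [1] asks about prior information on a subset of the objectives. We answer a more general question: how far can the rate $T^{2/3}$ be improved if the learner knows that $\mu_*\in\mathcal P$, for an arbitrary set $\mathcal P$?

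The difficulty is that finitely many samples cannot confirm a tie. An arm that looks slightly better in an important objective may in fact be tied there and worse in a later one. The relation "may be dominated by" can therefore contain cycles, although the lexicographic order contains none. We attach a value to each cycle of candidates for $\mu_*$ and prove that the largest value determines the minimax regret.

A cycle of $k$ candidates needs $k$ arms to take effect. Hence a prior whose short cycles are all harmless is useful with few arms, and may be useless with more. We construct such priors and classify the sequences of exponents that they can produce along even $A$. For these priors, every lower bound built from two-armed instances is loose by a power of $T$.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 states the regret bounds and their consequences. Section 5 gives the examples, and Section 6 concludes. The proofs are in the appendix.

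## 2 Related Work

Knowledge of the optimal mean in scalar bandits is studied in [6, 7]. For the Lex-MAB, [1, 2] treat exact knowledge of $\mu_*$, separating thresholds in all objectives, and no knowledge. The prior-free problem with two objectives and contexts is treated in [3]. Xue et al. [4, 5] recover single-objective rates when the learner knows a bound on the trade-off between the optimal arm and every other arm. We impose no such restriction on the suboptimal arms. Nevertheless, an analogue of their condition, placed on $\mathcal P$, turns out to be necessary for $O(\sqrt T)$ regret (Theorem 4). We know of no earlier minimax analysis for partial knowledge of $\mu_*$.

The Lex-MAB resembles partial monitoring, where finite games have regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ [8], and the rate $T^{2/3}$ needs at least three actions [9]. Lattimore [10] characterizes the exponent for infinite outcome spaces through an information ratio, and shows that every exponent in $[1/2,1]$ occurs. His standard setting has losses that are linear in the outcome distribution, whereas the priority-based loss is discontinuous in the means. Foster et al. [11] give general sample complexity bounds for problems with hidden rewards, with gaps that cannot be closed in that generality.

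Several of our tools are borrowed. The arm selection rule is a form of regret balancing [12]. The lower bound applies a standard change of measure [14] at a stopping time, as does [10]. On pairs of points, the cycle value plays the role of a modulus of continuity [13]. The contributions here are the characterization by cycles and the structure theorems and constructions that follow from it.

## 3 Problem Formulation

**System Model:** There are $A\ge2$ arms and $D$ objectives. Arm $a$ has mean $\mu_a=(\mu_a^1,\ldots,\mu_a^D)\in[-1,1]^D$. In round $t$ the learner selects an arm $a(t)$ and observes its mean plus noise. The noise is drawn independently from a fixed distribution for that arm. Its coordinates are centered and 1-sub-Gaussian, and they may be dependent.

We write $\theta\succ\theta'$ if the first nonzero coordinate of $\theta-\theta'$ is positive. The largest arm mean in this order is $\mu_*$, and $\Delta_a^i:=\mu_*^i-\mu_a^i$. The set $\mathcal S_*^i$ consists of the arms whose mean first differs from $\mu_*$ in objective $i$. Throughout, $\|\cdot\|$ is the maximum norm and $v^{<j}:=(v^1,\ldots,v^{j-1})$, with $\|v^{<1}\|:=0$.

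**Prior Knowledge:** A *prior* is any nonempty set $\mathcal P\subseteq[0,1]^D$. An instance is *admissible* if $\mu_*\in\mathcal P$. Letting the other arms range over a larger cube avoids boundary effects. A singleton is Case 1 of [1], and $\mathcal P=[0,1]^D$ corresponds to its Case 3. Its Case 2 also constrains the suboptimal arms and is not of this form.

**Regret Definitions:** The priority-based and priority-free regrets of [1] are
$$
\mathrm{Reg}^i_{pb}(T):=\sum_{t=1}^T\Delta^i_{a(t)}\,\mathbb I\{a(t)\in\mathcal S_*^i\},\qquad 
\mathrm{Reg}^i_{pf}(T):=\sum_{t=1}^T\Delta^i_{a(t)} .
$$
The minimax regret is $\mathfrak R_A(T):=\inf\sup\max_i\mathbb E[\mathrm{Reg}^i(T)]$. The infimum is over randomized learners that know $\mathcal P$ and $T$, and the supremum is over admissible $A$-armed instances. A statement without the label $pb$ or $pf$ holds for both notions. Asymptotic notation treats $A$, $D$ and $\mathcal P$ as fixed, and a tilde hides powers of $\log T$.

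**Cycles:** A *cycle* of length $k\ge2$ is a sequence $C=(\theta_1,\ldots,\theta_k)$ in $\mathbb R^D$, with indices modulo $k$. Its *edges* are $v_l:=\theta_{l+1}-\theta_l$ and its *heights* are $h_l:=\theta_l^1-\min_m\theta_m^1$. For real $T>0$, its *value* is
$$
V^{pb}_T(C):=\min_l\max_j\frac{(v_l^j)_+}{\max\{1/T,\ (h_l)^2,\ \|v_l^{<j}\|^2\}},\qquad
V^{pf}_T(C):=\min_l\max_j\frac{(v_l^j)_+}{\max\{1/T,\ (h_l)^2\}} .
$$
The maximum over $j$ is the *value of edge $l$*. Finally, let
$$
\rho_A(T):=\sqrt T+\sup\{V_T(C):\ C\text{ is a cycle in }\mathcal P\text{ of length at most }A\}.
$$

To interpret $V^{pb}_T$, suppose that each arm $l$ appears to have mean $\theta_l$. Arm $l+1$ might be optimal and tied with arm $l$ before objective $j$. Then every selection of arm $l$ costs $v_l^j$. Refuting the tie takes about $\|v_l^{<j}\|^{-2}$ selections. Showing that arm $l$ beats some other arm in objective 1 takes about $h_l^{-2}$ selections. The value of the edge is the regret that can accumulate before either happens or time runs out.

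## 4 Learning Algorithm and Regret Bounds

**A Lower Bound:** No learner can avoid the value of a cycle.

**Theorem 1.** *For every prior, every $A\ge2$ and every $T\ge1$,*
$$
\mathfrak R_A(T)\ \ge\ \frac{\rho_A(T)}{22\,DA^3}.
$$
*This holds even if the noise is known to be standard Gaussian.*

**A Learning Algorithm for Any Prior:** Let $\nu=(\nu_1,\ldots,\nu_A)$ be a tuple of means with optimal vector $\nu_*$. For the priority-based regret, let $\ell_a(\nu)$ be the first nonzero coordinate of $\nu_*-\nu_a$, or $0$ if there is none. For the priority-free regret, let $\ell_a(\nu):=\max_j(\nu_*^j-\nu_a^j)$. The algorithm PS-LEX (for "prior set") selects the arm whose worst plausible accumulated loss is smallest.

> **Algorithm 1: PS-LEX**
>
> 1. **Inputs:** $\mathcal P$, $T$, $\delta$. Set $L:=2\log(2ADT/\delta)$.
> 2. Keep a counter $N_a$ and a sample mean $\hat\mu_a$ for each arm. Select every arm once.
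> 3. In each later round:
>    - Let $\mathcal M$ be the set of admissible $\nu$ with $\|\nu_a-\hat\mu_a\|<\sqrt{L/N_a}$ for all $a$.
>    - Let $I_a:=N_a\sup_{\nu\in\mathcal M}\ell_a(\nu)$, with $\sup\emptyset:=0$.
>    - Select the first arm that minimizes $I_a$.

Each $I_a$ is lower semicontinuous in the sample means, so the rule is measurable for every $\mathcal P$. We make no claim about its running time.

**Theorem 2.** *When PS-LEX is run on an admissible instance, with probability at least $1-\delta$, every objective $i$ satisfies*
$$
\mathrm{Reg}^i(T)\ \le\ 4AL\,\rho_A\!\left(\frac{T}{4L}\right)+2A .
$$

Taking $\delta=1/T$ gives $\mathfrak R_A(T)=\tilde\Theta(\rho_A(T))$, with constants that do not depend on $\mathcal P$. Define the *exponent*
$$
\alpha_A:=\limsup_{T\to\infty}\frac{\log\mathfrak R^{pb}_A(T)}{\log T}=\limsup_{T\to\infty}\frac{\log\rho^{pb}_A(T)}{\log T}.
$$
It is nondecreasing in $A$, and it lies in $[1/2,2/3]$ by Fact 3 in the appendix.

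**When Two Arms Suffice:** The next theorem limits the effect of long cycles.

**Theorem 3.** *For every prior and every $A\ge2$:*

*(a) $\rho_A^{pf}(T)\le A\,\rho_2^{pf}(T)$.*

*(b) If $D\le3$, then $\rho_A^{pb}(T)\le A^3\rho_2^{pb}(T)$.*

*(c) For every $D$, we have $\alpha_A-\frac12\le\frac{2D}{3}\left(\alpha_2-\frac12\right)$.*

Section 5 shows that (b) fails for $D=4$, and that the factor in (c) must grow linearly in $D$.

**Priors with Square-Root Regret:** We say that $\mathcal P$ has *bounded trade-off* if there is $\lambda<\infty$ such that $v^j\le\lambda\|v^{<j}\|$ for all $j$, whenever $v=\theta'-\theta$ with $\theta\succ\theta'$ in $\mathcal P$.

**Theorem 4.** *For each $A\ge2$, we have $\rho_A^{pb}(T)=O(\sqrt T)$ if and only if $\mathcal P$ has bounded trade-off. Hence this condition is necessary for $\mathfrak R_A^{pb}(T)=O(\sqrt T)$ and sufficient for $\mathfrak R_A^{pb}(T)=O(\sqrt{T\log T})$.*

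**Convex Priors and Subsets of Objectives:** For a convex prior, the rate depends only on the linear span $W$ of $\mathcal P-\mathcal P$.

**Theorem 5.** *Let $\mathcal P$ be convex and $A\ge2$.*

*(a) $\mathfrak R^{pb}_A(T)$ is $\tilde\Theta(\sqrt T)$ if $\dim W\le1$, and $\tilde\Theta(T^{2/3})$ otherwise.*

*(b) If some $w\in W$ has $w^1=0$ and has both positive and negative coordinates, then $\mathfrak R^{pf}_A(T)=\Theta(T)$. Otherwise $\mathfrak R^{pf}_A(T)$ has the rate given in (a).*

**Corollary 1.** *Suppose that $\mu_*^i$ is known for $i\notin U$ and is arbitrary in $[0,1]$ for $i\in U$. For every $A\ge2$, the minimax regret is as follows.*

| Unknown objectives $U$ | Priority-based | Priority-free |
|---|---|---|
| $\emptyset$ or $\{1\}$ | $\tilde\Theta(\sqrt T)$ | $\tilde\Theta(\sqrt T)$ |
| $\{j\}$ with $j\ge2$ | $\Theta(\sqrt{T\log T})$ | $\Theta(\sqrt{T\log T})$ |
| $\{1,j\}$ with $j\ge2$ | $\tilde\Theta(T^{2/3})$ | $\tilde\Theta(T^{2/3})$ |
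| any other set | $\tilde\Theta(T^{2/3})$ | $\Theta(T)$ |

Knowing all but two optimal rewards thus gives the same priority-based exponent as knowing none, which is the case treated in [1, 2]. The second row shows that the dependence of Theorem 2 on $T$ can be tight, including the logarithm.

## 5 Examples

**Approximate Knowledge:** Let $D\ge2$ and let $\mathcal P$ be an axis-parallel cube of side $w$. The priority-based regret is $\tilde\Theta(\sqrt T+w^{1/3}T^{2/3})$, uniformly in $w$. Square-root regret therefore requires knowing $\mu_*$ to an accuracy of about $T^{-1/2}$.

**A Known Trade-off Curve:** Let $\mathcal P=\{(1-x^p,x):0\le x\le1\}$ with $p\ge1$. The priority-based regret is $\tilde\Theta(T^{(2p-1)/(3p-1)})$. A parabola gives $T^{3/5}$.

**Priors Whose Exponent Depends on the Number of Arms:** In the next two theorems, one fixed prior serves for all horizons and all numbers of arms.

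**Theorem 6.** *There is a countable prior with $D=4$ such that*
$$
\mathfrak R_2^{pb}(T)=\tilde\Theta(T^{5/8})\qquad\text{and}\qquad \mathfrak R_A^{pb}(T)=\tilde\Theta(T^{2/3})\ \text{ for all }A\ge3 .
$$

By Theorem 3(b), no prior with fewer objectives behaves in this way. With more objectives, the exponent can increase infinitely often.

**Theorem 7.** *Let $p$ be a positive integer and let $\frac12+\frac1{2p}\le\beta_1\le\beta_2\le\cdots\le\frac23$. There is a countable prior with $D=2p+3$ such that*
$$
\mathfrak R_A^{pb}(T)=\tilde\Theta\big(T^{\beta_{\lfloor A/2\rfloor}}\big)\qquad\text{for every }A\ge2 .
$$

For instance, for every $\varepsilon>0$, some prior has regret $O(T^{1/2+\varepsilon})$ with 99 arms and $\tilde\Theta(T^{2/3})$ with 100 arms. Taking $\beta_1=\frac12+\frac1{2p}$ and $\beta_2=\frac23$ shows that, for odd $D\ge9$, the factor in Theorem 3(c) cannot be smaller than $(D-3)/6$. Theorems 3(c) and 7 together give a complete classification along even numbers of arms.

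**Corollary 2.** *A sequence equals $(\alpha_2,\alpha_4,\alpha_6,\ldots)$ for some $D$ and some prior if and only if it is identically $1/2$, or it is nondecreasing with all terms in $(1/2,2/3]$.*

## 6 Conclusion and Future Work

We determined how much any set-valued knowledge of the optimal reward vector reduces the gap-free regret of the Lex-MAB. Pairs of candidates determine the rate for convex priors, for at most three objectives, and for the priority-free regret. In general, arbitrarily long cycles matter.

Two questions remain. Our upper and lower bounds differ by a factor of order $DA^4\log(ADT)$, and the sharp dependence on $A$ for a general prior is open. We also do not know which exponents at odd $A$ can accompany a given sequence at even $A$.

## References

[1] A. Hüyük and C. Tekin, "Lexicographic multiarmed bandit," arXiv:1907.11605, 2019.

[2] A. Hüyük and C. Tekin, "Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives," *Machine Learning*, vol. 110, pp. 1233–1266, 2021.

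[3] C. Tekin and E. Turğay, "Multi-objective contextual multi-armed bandit with a dominant objective," *IEEE Trans. Signal Processing*, 2018.

[4] B. Xue, J. Cheng, F. Liu, Y. Wang, L. Zhang and Q. Zhang, "Lexicographic Lipschitz bandits: New algorithms and a lower bound," *JMLR*, vol. 26, no. 223, 2025.

[5] B. Xue, Y. Wan, Z. Lu and Q. Zhang, "Beyond the lower bound: Bridging regret minimization and best arm identification in lexicographic bandits," *AAAI*, 2026.

[6] S. Bubeck, V. Perchet and P. Rigollet, "Bounded regret in stochastic multi-armed bandits," *COLT*, 2013.

[7] A. Garivier, P. Ménard and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Math. Oper. Res.*, 2019.

[8] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin and C. Szepesvári, "Partial monitoring: Classification, regret bounds, and algorithms," *Math. Oper. Res.*, 2014.

[9] A. Antos, G. Bartók and C. Szepesvári, "Non-trivial two-armed partial-monitoring games are bandits," arXiv:1108.4961, 2011.

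[10] T. Lattimore, "Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret," *COLT*, 2022.

[11] D. J. Foster, D. P. Foster, N. Golowich and A. Rakhlin, "On the complexity of multi-agent decision making: From learning in games to partial monitoring," *COLT*, 2023.

[12] Y. Abbasi-Yadkori, A. Pacchiano and M. Phan, "Regret balancing for bandit and RL model selection," arXiv:2006.05491, 2020.

[13] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, 1991.

[14] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

## A Appendix

### A.1 Basic Properties of Cycles

Consider a cycle of length $k$ with value $R>0$ at horizon $T$. For each edge $l$, fix an objective $j_l$ that attains its value, and call it the *type* of the edge. Call $d_l:=v_l^{j_l}$ its *size*, and let $\epsilon_l$ be the square root of the corresponding denominator. Then
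$$
d_l\ \ge\ R\epsilon_l^2\ \ge\ R/T. \tag{1}
$$
The edges sum to zero. Hence they do not all have the same type. Also, if some edge has $|v_l^j|\ge x$, then some edge has $v_m^j\le-x/k$.

**Fact 1.** *If $v_l^j\le\lambda\|v_l^{<j}\|$, then objective $j$ contributes at most $\lambda\sqrt T$ to the priority-based value of edge $l$.*

This holds because $x/\max\{1/T,x^2\}\le\sqrt T$ for all $x\ge0$.

**Fact 2.** *$V_T$ is nondecreasing in $T$, and $V_T(z+\omega C)=\omega^{-1}V_{\omega^2T}(C)$ for all $z\in\mathbb R^D$ and $\omega>0$.*

This is immediate from the definition.

**Fact 3.** *If $C$ has diameter at most $w$, then $V_T^{pb}(C)\le w^{1/3}(kT)^{2/3}$.*

*Proof.* Let $i$ be the smallest type. By (1), an edge of type $i$ has $v_l^i\ge R/T$, and every other edge has $v_l^i\ge-\epsilon_l\ge-\sqrt{w/R}$. Summing over the edges gives $R/T\le k\sqrt{w/R}$. ∎

**Fact 4.** *Consider the cycle $(\theta_l,\theta_{l+1})$ formed by an edge of $C$ and its reverse. Its heights are at most the corresponding heights in $C$, so the value of the edge $v_l$ does not decrease. If $v_l^j<0$, the reverse edge has priority-based value at least $|v_l^j|/\max\{1/T,\|v_l^{<j}\|^2\}$.*

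For the last claim, the reverse edge starts at height $(v_l^1)_+$. This is $0$ if $j=1$, and at most $\|v_l^{<j}\|$ otherwise.

### A.2 Proof of Theorem 1

Let $P$ and $Q$ be Gaussian laws with identity covariance whose means are at Euclidean distance $x$. Then $\mathbb E_Q[(dP/dQ)^2]=e^{x^2}$, so the Cauchy–Schwarz inequality gives
$$
Q(E)\ \ge\ P(E)^2e^{-x^2}\quad\text{for every event }E. \tag{2}
$$
This remains true if $E$ also depends on independent randomness.

**Lemma 1.** *Let $\theta_1,\ldots,\theta_k\in\mathbb R^D$, let $\epsilon_1,\ldots,\epsilon_k\ge T^{-1/2}$, and let $R>0$. Suppose that for every $l$ there is an admissible $k$-armed instance $\nu^{(l)}$ such that:*

1. *$\|\nu_m^{(l)}-\theta_m\|\le2\epsilon_m$ for all $m$;*
2. *in some fixed objective, the regret is always at least $R\epsilon_l^2$ times the number of selections of arm $l$.*

*Then $\mathfrak R_k(T)\ge R/(4eDk^3)$.*

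*Proof.* Use standard Gaussian noise, and let $n_m:=\lceil1/(4Dk\epsilon_m^2)\rceil$. Since $\sum_m(n_m-1)<T$, some arm $m$ is selected $n_m$ times within $T$ rounds. Let $E_l$ be the event that arm $l$ is the first to reach its count. This event depends only on the learner's randomness and the first $n_m-1$ rewards of each arm $m$.

Under the means $(\theta_1,\ldots,\theta_k)$, some $E_l$ has probability at least $1/k$. Passing to $\nu^{(l)}$ shifts the mean of the relevant rewards by a squared Euclidean distance of at most $\sum_m(n_m-1)4D\epsilon_m^2\le1$. By (2), $E_l$ has probability at least $1/(ek^2)$ under $\nu^{(l)}$. The expected regret there is at least $R\epsilon_l^2n_l/(ek^2)\ge R/(4eDk^3)$. ∎

For $k\le A$ we have $\mathfrak R_A\ge\mathfrak R_k$, because a learner for $A$ arms can be run on $k$ arms by duplicating one of them. We now apply Lemma 1 three times.

*The term $\sqrt T$.* Take $\theta_1=\theta_2\in\mathcal P$, $\epsilon_1=\epsilon_2=T^{-1/2}$ and $R=\sqrt T$. Obtain $\nu^{(l)}$ by lowering the first coordinate of arm $l$ by $T^{-1/2}$. The conditions hold for both notions of regret.

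*Priority-based cycles.* Take a cycle in $\mathcal P$ with value $R>0$, and use its $\epsilon_l$ from Section A.1. Put $s:=\min_m\theta_m^1-T^{-1/2}\ge-1$. Define $\nu^{(l)}$ as follows.

- Arm $l+1$ has mean $\theta_{l+1}$.
- Arm $l$ has the coordinates of $\theta_{l+1}$ before objective $j_l$, and those of $\theta_l$ from objective $j_l$ on.
- Every other arm $m$ has mean $\theta_m$ with its first coordinate replaced by $s$.

Arm $l+1$ is optimal, so the instance is admissible. Arm $l$ lies in $\mathcal S_*^{j_l}$ with gap $d_l\ge R\epsilon_l^2$, and it has moved by at most $\epsilon_l$. Each other arm $m$ has moved by at most $h_m+T^{-1/2}\le2\epsilon_m$. Thus Lemma 1 applies. Together with the first case, this gives $\mathfrak R_A^{pb}\ge\rho_A^{pb}/(8eDA^3)$, and $8e<22$.

*Priority-free cycles.* Take a cycle of length 2 with positive value. Obtain $\nu^{(l)}$ by replacing the first coordinate of arm $l$ by $s$. Arm $l$ is then the only suboptimal arm, and its gap in objective $j_l$ is at least $d_l$. Lemma 1 and the first case give $\mathfrak R_2^{pf}\ge\rho_2^{pf}/(176D)$, which is the claim for $A=2$. For $A\ge3$ we use Theorem 3(a), whose proof is purely geometric:
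$$
\mathfrak R_A^{pf}\ \ge\ \frac{\rho_A^{pf}}{176DA}\ \ge\ \frac{\rho_A^{pf}}{22DA^3}.\qquad∎
$$

### A.3 Proof of Theorem 2

Let $\tau:=T/(4L)$ and $R:=4L\rho_A(\tau)$.

**Lemma 2.** *In every round $t$ with $A<t\le T$, we have $\min_aI_a\le R$.*

*Proof.* Suppose not. For each arm $a$, choose $\nu^{(a)}\in\mathcal M$ with $N_a\ell_a(\nu^{(a)})>R$, and let $f(a)$ be an optimal arm of $\nu^{(a)}$. Then $f(a)\ne a$. So $f$ has a cycle $a_1,\ldots,a_k$ with $a_{l+1}=f(a_l)$ and $2\le k\le A$.

Let $\theta_{l+1}$ and $x_l$ be the means of arms $a_{l+1}$ and $a_l$ in $\nu^{(a_l)}$. Then $C=(\theta_1,\ldots,\theta_k)$ is a cycle in $\mathcal P$. Write $n_l:=N_{a_l}$ and $c_l:=\sqrt{L/n_l}$.

Any two members of $\mathcal M$ give arm $a_l$ means within distance $2c_l$ of each other. In particular, $\|\theta_l-x_l\|\le2c_l$. Each $\theta_m$ is optimal in some member of $\mathcal M$, so its first coordinate is at least that of arm $a_l$ in that member. Thus $\theta_m^1\ge\theta_l^1-2c_l$ for all $m$, which means $h_l\le2c_l$.

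Let $j$ be the objective that defines $\ell_{a_l}(\nu^{(a_l)})$. Then $\theta_{l+1}^j-x_l^j>R/n_l$, and hence $v_l^j>R/n_l-2c_l$. In the priority-based case, $x_l$ agrees with $\theta_{l+1}$ before objective $j$, so $\|v_l^{<j}\|\le2c_l$. Finally, $1/\tau\le4c_l^2$ because $n_l\le T$. The value of edge $l$ at horizon $\tau$ therefore exceeds
$$
\frac{R/n_l-2c_l}{4c_l^2}=\frac R{4L}-\sqrt{\frac{n_l}{4L}}\ \ge\ \rho_A(\tau)-\sqrt\tau .
$$
This holds for every $l$, contradicting the definition of $\rho_A$. ∎

By the sub-Gaussian tail bound and a union bound over arms, objectives and sample sizes, the true instance $\mu$ belongs to $\mathcal M$ in all rounds with probability at least $1-2ADTe^{-L/2}=1-\delta$. Assume this event.

Suppose that arm $a$ is selected $n\ge2$ times. At its last selection, Lemma 2 gives $(n-1)\ell_a(\mu)\le I_a\le R$. Since $\ell_a(\mu)\le2$, every arm contributes at most $R+2$ to $\sum_t\ell_{a(t)}(\mu)$. This sum bounds the regret in every objective. ∎

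### A.4 Proof of Theorem 3

Fix a cycle in $\mathcal P$ of length $k\le A$ and value $R>0$. In each part we find an edge whose reverse also has a large value, and then apply Fact 4.

**(a)** Let $d$ be the largest size of an edge, and let $j$ be the type of that edge. By (1), $1/T$ and all squared heights are at most $d/R$. Some edge has $v_m^j\le-d/k$. Its reverse has value at least $(d/k)/(d/R)=R/k$.

**(b)** It suffices to show that, when $R>\sqrt T$, some cycle of length 2 has value at least $R/k^3$.

If some edge has type 1, then by (1) some edge has $v_m^1\le-R/(kT)$. Its reverse has value at least $R/k$.

Otherwise $D=3$, and both types 2 and 3 occur. Let $d$ be the largest size of an edge of type 3, and put $\epsilon:=\sqrt{d/R}\ge T^{-1/2}$. The second coordinate of every edge of type 3 is at least $-\epsilon$. The second coordinates sum to zero, so every edge $m$ of type 2 has $d_m\le k\epsilon$. Such an edge also has $|v_m^1|\le\sqrt{d_m/R}\le d_m$, because $d_m\ge R/T\ge1/R$.

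Some edge has third coordinate at most $-d/k$, and it must have type 2. Its reverse has value at least $(d/k)/(k\epsilon)^2=R/k^3$.

**(c)** Suppose that $T\ge1$ and $R>\sqrt T$. Put
$$
Q:=(R^2/T)^{1/D}>1,\qquad s_i:=Q^i/R .
$$
Then $s_D=R/T\le1$. The smallest type is at most $D-1$, and an edge of that type has size at least $s_D$. So there is a smallest $i\le D-1$ for which some edge has $|v_l^i|\ge s_{i+1}$. All edges then satisfy $\|v_l^{<i}\|\le s_i$, and some edge $m$ has $v_m^i\le-s_{i+1}/k$.

Consider the horizon $\tau:=s_i^{-2}\in[1,R^2]$. There, the reverse of edge $m$ has value at least $s_{i+1}\tau/k=Q\sqrt\tau/k$. Edge $m$ itself has value at least
$$
R\min\{1,\tau/T\}=\min\{Q^i,Q^{D-i}\}\sqrt\tau\ \ge\ Q\sqrt\tau .
$$
Hence $\rho_2^{pb}(\tau)\ge Q\sqrt\tau/A$.

Fix $\eta>\alpha_2-\frac12$. There is $K$ with $\rho_2^{pb}(\tau)\le K\tau^{1/2+\eta}$ for all $\tau\ge1$. Using Fact 3, we obtain
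$$
Q\le AKR^{2\eta}\le AK(AT)^{4\eta/3}.
$$
Therefore $R=\sqrt T\,Q^{D/2}=O(T^{1/2+2D\eta/3})$, uniformly over cycles. Letting $\eta$ decrease to $\alpha_2-\frac12$ proves the claim. ∎

### A.5 Proof of Theorem 4

Every cycle has an edge that is zero or lexicographically negative. Under bounded trade-off, Fact 1 bounds its value by $\lambda\sqrt T$.

Conversely, suppose that $\rho_2^{pb}(\tau)\le K\sqrt\tau$ for all $\tau\ge1$, and fix $q>K\ge1$. Let $w=\theta-\theta'$ with $\theta\succ\theta'$ in $\mathcal P$. Call $j$ a *jump* if $|w^j|>q^{2^j}\|w^{<j}\|$. We show that $w^j>0$ at every jump, which gives bounded trade-off with $\lambda=q^{2^D}$.

The first nonzero coordinate of $w$ is a positive jump. Suppose that $j$ is the first negative jump, and let $i$ be the last jump before it. There are no jumps in between, so
$$
w^i\ \le\ \|w^{<j}\|\ \le\ w^i\prod_{i<l<j}q^{2^l}\ \le\ w^iq^{2^j-4}.
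$$
Choose $\sqrt\tau:=q/w^i\ge1$ and consider the cycle $(\theta',\theta)$. The edge $w$ starts at height 0 and has $\|w^{<i}\|\le\tau^{-1/2}$. Its value is thus at least $w^i\tau=q\sqrt\tau$. Since $\|w^{<j}\|\ge\tau^{-1/2}$, the edge $-w$ has value at least
$$
\frac{|w^j|}{\|w^{<j}\|^2}\ \ge\ \frac{q^{2^j}}{\|w^{<j}\|}\ \ge\ \frac{q^4}{w^i}\ \ge\ q\sqrt\tau .
$$
So $\rho_2^{pb}(\tau)\ge q\sqrt\tau$, a contradiction. The statements about regret follow from Theorems 1 and 2. ∎

### A.6 Proofs of Theorem 5, Corollary 1 and the First Two Examples

**Theorem 5(a).** If $\dim W\le1$, all differences are multiples of one vector. So $\mathcal P$ has bounded trade-off, and Theorem 4 applies.

If $\dim W\ge2$, Fact 3 gives the upper bound. For the lower bound, choose $z,w\in W$ whose first nonzero coordinates are $z^i=1$ and $w^j=1$, with $i<j$. By convexity, $\mathcal P-\mathcal P$ contains a neighborhood of $0$ in $W$. It therefore contains $v:=T^{-1/3}z-cw$ for a small constant $c>0$ and all large $T$. In the corresponding cycle of length 2, objective $i$ gives the edge $v$ a value of at least $T^{2/3}$. For large $T$, objective $j$ gives the edge $-v$ a value of at least $cT^{2/3}/(2\|z\|^2)$.

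**Theorem 5(b).** If the stated $w$ exists, a small multiple of it gives a cycle of length 2 with zero heights and value $\Omega(T)$. The regret never exceeds $2T$.

Otherwise, every vector in $W_0:=\{w\in W:w^1=0\}$ is coordinatewise nonnegative or nonpositive. The lower bounds follow from $V^{pf}_T\ge V^{pb}_T$. For the upper bounds, Theorem 3(a) reduces the problem to a cycle with edges $\pm v$, where $h:=v^1\ge0$. Fix $z\in W$ with $z^1=1$, or take $z=0$ if $W=W_0$. Write $v=hz+w$ with $w\in W_0$.

- If $w\ge0$, the edge $-v$ has value at most $\|z\|h/\max\{1/T,h^2\}\le\|z\|\sqrt T$.
- If $w\le0$, the cycle has value at most $\min\{\|z\|hT,h^{-2}\}\le(\|z\|T)^{2/3}$.

When $\dim W\le1$, either $w=0$ or $z=0$, so the value is $O(\sqrt T)$. ∎

**Corollary 1.** Here $W$ is the coordinate subspace indexed by $U$, so Theorem 5 gives every row except the second. For that row $\rho_A(\tau)=O(\sqrt\tau)$, and Theorem 2 gives the upper bound.

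For the lower bound, take $\theta,\theta'\in\mathcal P$ with $\theta^j=1$ and $\theta'^j=0$. Let $Q$ be the Gaussian instance $(\theta,\theta')$. Obtain $P$ from it by lowering the first coordinate of arm 1 by $\epsilon:=\sqrt{\log T/(4T)}$. Both instances are admissible. Let $E$ be the event that arm 2 is selected at least $T/2$ times.

If $P(E)\le1/2$, the expected regret in objective 1 under $P$ is at least $\epsilon T/4$. Otherwise, (2) gives $Q(E)\ge T^{-1/4}/4$, and the expected regret in objective $j$ under $Q$ is at least $T^{3/4}/8$. Both quantities are $\Omega(\sqrt{T\log T})$. ∎

**The cube.** Fact 3 gives the upper bound. If $w\le T^{-1/2}$, the term $\sqrt T$ dominates. Otherwise $\epsilon:=(w/T)^{1/3}$ lies in $[T^{-1/2},w]$, and the cycle with edges $\pm(\epsilon,-w,0,\ldots,0)$ has value $w^{1/3}T^{2/3}$. ∎

**The curve.** By Theorem 3(b), pairs suffice. For parameters $x>y$, put $\epsilon:=x^p-y^p\ge(x-y)^p$. The pair has value
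$$
\min\left\{\epsilon T,\ \frac{x-y}{\max\{1/T,\epsilon^2\}}\right\}\le\min\{\epsilon T,\epsilon^{1/p-2}\}\le T^{(2p-1)/(3p-1)}.
$$
Equality holds for $y=0$ and $\epsilon=T^{-p/(3p-1)}$. ∎

### A.7 Proof of Theorem 6

All values from now on are priority-based. Both constructions combine finite sets, each designed for one horizon. The next lemma prevents these sets from interacting.

**Lemma 3.** *Let $G_g\subseteq[0,w_g]^D$ for $g\ge1$, where $w_g>0$ and $\sum_gw_g\le1/3$. These sets have translates in $[0,1]^D$ such that every cycle in their union that meets more than one translate has value at most $\sqrt T$.*

*Proof.* Place consecutive intervals of lengths $3w_g$ in $[0,1]$. Translate $G_g$ along the first coordinate into the middle third of its interval. A cycle that meets several translates has an edge $v$ from translate $g$ to an earlier translate $g'$. This edge has $v^1\le-(w_g+w_{g'})$, and $|v^j|\le\max\{w_g,w_{g'}\}$ for $j\ge2$. Apply Fact 1 with $\lambda=1$. ∎

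For $t\in(0,1]$, let $H(t)$ consist of the three points
$$
x=(0,t^3,0,0),\qquad y=(t^4,0,0,1),\qquad z=(0,0,t^2,1).
$$
In a cycle without zero edges, $y$ has height $t^4$ and the other points have height $0$. The edge values at horizon $\tau$ are as follows.

| Edge | Vector | Value |
|---|---|---|
| $x\to y$ | $(t^4,-t^3,0,1)$ | $\ge\min\{\tau,t^{-6}\}$ |
| $y\to x$ | $(-t^4,t^3,0,-1)$ | $\min\{t^3\tau,t^{-5}\}$ |
| $y\to z$ | $(-t^4,0,t^2,0)$ | $\min\{t^2\tau,t^{-6}\}$ |
| $z\to y$ | $(t^4,0,-t^2,0)$ | $t^4\tau$ |
| $z\to x$ | $(0,t^3,-t^2,-1)$ | $t^3\tau$ |
| $x\to z$ | $(0,-t^3,t^2,1)$ | $\le t^{-4}$ |

For $a,b>0$ we have $\min\{t^a\tau,t^{-b}\}\le\tau^{b/(a+b)}$. So the cycles $(x,y)$, $(y,z)$ and $(z,x)$ have values at most $\tau^{5/8}$, $\tau^{3/5}$ and $\tau^{4/7}$ respectively. Every value is also at most $\tau$. We obtain three properties.

1. Every cycle of length 2 has value at most $\tau^{5/8}$, for all $\tau>0$.
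2. The cycle $(x,y)$ has value $t^{-5}$ when $\tau\ge t^{-8}$.
3. The cycle $(x,y,z)$ has value $t^{-6}$ when $\tau\ge t^{-9}$.

Let $\omega_n:=1/(6n^2)$. Form $\mathcal P$ by applying Lemma 3 to the sets $\omega_nH(2^{-n})$, $n\ge1$. By Fact 2 and property 1, a cycle of length 2 inside one of them has value at most $\omega_n^{1/4}T^{5/8}$. Hence $\rho_2(T)\le2T^{5/8}$ for $T\ge1$.

For large $T$, take the largest $n$ with $2^{8n}\le\omega_n^2T$. Then $n=O(\log T)$, and maximality gives $2^{8n}=\tilde\Omega(T)$. Fact 2 and property 2 give $\rho_2(T)\ge2^{5n}=\tilde\Omega(T^{5/8})$. The same argument with $2^{9n}$ and property 3 gives $\rho_3(T)=\tilde\Omega(T^{2/3})$. Fact 3 and Theorems 1 and 2 complete the proof. ∎

### A.8 Proof of Theorem 7

The main step is a set of $2m$ points in which one long cycle has a large value and all shorter cycles have small values.

**Lemma 4.** *For every integer $m\ge1$ and every $S\ge1$, there is a set $G(m,S)\subseteq[0,m]^{2p+3}$ of $2m$ points such that:*

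1. *some cycle of length $2m$ has $V_\tau\ge S^{\beta_m}/m^2$ for all $\tau\ge S$;*
2. *every cycle has $V_\tau\le m\tau^{\beta_m}$ for all $\tau>0$;*
3. *every cycle of length less than $2m$ has $V_\tau\le m\tau^{\beta_1}$ for all $\tau>0$.*

*Proof.* Write $\beta:=\beta_m$, and define
$$
R:=S^\beta,\qquad r:=S^{\beta-1},\qquad d:=Rr^2,\qquad q:=(Rr)^{1/p},\qquad u:=(q^{1-p},\ldots,q^{-1},1)\in\mathbb R^p .
$$
Since $1/2<\beta\le2/3$, we have $S^{-1/2}\le r\le d\le1$ and $1\le q^p=d/r\le1/r$.

For $b\in\{1,\ldots,m\}$, let $b^+$ be its cyclic successor. The points of $G(m,S)$ are
$$
x_b:=(\,0\mid b\,r\,u,\ 0\mid b\,d\,u,\ d\,),\qquad
y_b:=(\,0\mid b\,r\,u,\ r\mid b^+d\,u,\ 0\,).
$$
The bars separate the first coordinate from two blocks of $p+1$ coordinates. All heights are zero.

Give $x_b$ the first label $(b,0)$ and the second label $(b,1)$. Give $y_b$ the first label $(b,1)$ and the second label $(b^+,0)$. Either label determines the point. Every edge has the form
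$$
v=(\,0\mid f\,r\,u,\ \sigma r\mid f'd\,u,\ \sigma'd\,),
$$
where $(f,\sigma)$ and $(f',\sigma')$ are the differences of the labels. These are integers with $|f|,|f'|<m$ and $|\sigma|,|\sigma'|\le1$. A zero edge has value 0, so we may assume that there are none. The first block of every edge then has norm between $r$ and $mr$.

*Property 1.* Consider the cycle $(x_1,y_1,x_2,y_2,\ldots,x_m,y_m)$. The edge $x_b\to y_b$ has $(f,\sigma)=(0,1)$, so its value is at least $r\tau\ge R$. The edge $y_b\to x_{b^+}$ has $(f',\sigma')=(0,1)$. Since $1/\tau\le r^2$, its value is at least $d/(mr)^2=R/m^2$.

*Property 2.* Every value is at most $m\tau$, which proves properties 2 and 3 for $\tau\le1$. Let $\tau\ge1$.

Every cycle has an edge that decreases the second label lexicographically. Its first block contributes at most $mr\tau$. In its second block, only the last coordinate can be positive. In that case $f'<0$, so the preceding coordinate has modulus at least $d$, and Fact 1 bounds the contribution by $\sqrt\tau$.

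Every cycle also has an edge that decreases the first label. By the same reasoning, its first block contributes at most $\sqrt\tau$. Its second block contributes at most $md/r^2=mR$. Combining the two edges gives
$$
V_\tau\le m\max\big\{\sqrt\tau,\ \min\{r\tau,R\}\big\}. \tag{3}
$$
Property 2 follows because $\min\{r\tau,R\}\le(r\tau)^\beta R^{1-\beta}=\tau^\beta$.

*Property 3.* If $\tau\le r^{-2}$ or $\tau\ge R^2$, then (3) gives $V_\tau\le m\sqrt\tau$. So assume $r^{-2}\le\tau\le R^2$.

The edges with $(f,\sigma)=(0,1)$ or $(f',\sigma')=(0,1)$ are exactly those of the cycle in property 1. A cycle of length less than $2m$ must therefore contain some other edge $v$. The first coordinate of its first block is at most $mrq^{1-p}=mq/R$, and so contributes at most $mq\tau/R\le mq\sqrt\tau$. Every later coordinate satisfies $v^j\le mq\|v^{<j}\|$, for the following reasons.

- Within a multiple of $u$, each coordinate is $q$ times the preceding one.
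- If $\sigma=1$, then $f\ne0$, so the coordinate before $\sigma r$ has modulus at least $r$.
- The first coordinate of the second block is at most $mdq^{1-p}=mqr$, and the first block has norm at least $r$.
- If $\sigma'=1$, then $f'\ne0$, so the coordinate before $\sigma'd$ has modulus at least $d$.

By Fact 1, the edge $v$ has value at most $mq\sqrt\tau$. Finally, $q^p\le1/r\le\sqrt\tau$, so this value is at most $m\tau^{1/2+1/(2p)}\le m\tau^{\beta_1}$. ∎

The hypothesis of Theorem 7 forces $p\ge3$. Put $\omega_n:=n^{-p-1}/6$, so that
$$
\sum_{n\ge1}\sum_{m\le n}m\omega_n\le\frac16\sum_{n\ge1}n^{-2}<\frac13 .
$$
Form $\mathcal P$ by applying Lemma 3 to the sets $\omega_nG(m,2^n)$ for $1\le m\le n$. Fix $A\ge2$ and let $\gamma:=\beta_{\lfloor A/2\rfloor}$.

*Upper bound.* Let $T\ge1$, and consider a cycle of length at most $A$ inside the set indexed by $(m,n)$. If $2m\le A$, use property 2 and put $\beta':=\beta_m$. Otherwise use property 3 and put $\beta':=\beta_1$. In both cases $\beta'\le\gamma$ and $2\beta'-1\ge1/p$. By Fact 2, the value is at most
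$$
m\,\omega_n^{2\beta'-1}T^{\beta'}\ \le\ n\,\omega_n^{1/p}\,T^\gamma\ \le\ T^\gamma .
$$
All other cycles of length at most $A$ have value at most $\sqrt T$ by Lemma 3. Hence $\rho_A(T)\le2T^\gamma$.

*Lower bound.* Put $m:=\lfloor A/2\rfloor$, and take the largest $n$ with $2^n\le\omega_n^2T$. For large $T$ we have $m\le n\le\log_2T$ and $2^{n+1}>\omega_{n+1}^2T$. Fact 2 and property 1 give
$$
\rho_A(T)\ge\frac{2^{n\gamma}}{m^2}=\tilde\Omega(T^\gamma).
$$
Theorems 1 and 2 now give $\mathfrak R_A^{pb}(T)=\tilde\Theta(T^\gamma)$. ∎
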